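\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\begin{document}
\title{Optimal acceleration using a safeguarded inertial viscosity algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inertial viscosity algorithms for image restoration usually cut the inertial step down to a prescribed length $\eps_n$, so that it can be treated as an error term. The purpose of this paper is to determine how much acceleration is possible under such a safeguard. We prove that the safeguard is itself an acceleration mechanism: with no prescribed damping, the choice $\eps_n=a/n$ gives the rate $O(1/n^2)$ for convex minimization, for every $a>0$. If $L$ is the Lipschitz constant of the gradient and $R$ is the initial distance to the solutions, the worst-case error for large $n$ is $LR^2n^{-2}\exp((\frac12+o(1))R^2/a^2)$ as $R/a\to\infty$. No linear span method obeying the same safeguard can improve the constant $\frac12$. If $\sum n\eps_n^2<\infty$, no such method improves the order $1/n$ by more than a logarithmic factor, even along a subsequence. For nonincreasing $n\eps_n$, the algorithm converges strongly to the viscosity solution of every problem if and only if $n\eps_n\to0$ and $\sum n\eps_n^2=\infty$. Applications to the $K$-iteration, variational inequalities and image restoration are given.
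\end{abstract}

\maketitle

\section{Introduction}

A recorded image is in general a blurred and noisy copy of the true one. It is modelled by $\upsilon=Ax+\zeta$, where $x$ is the unknown image, $A$ describes the blur and $\zeta$ is the noise. A standard way to recover $x$ is to solve
\begin{equation}\label{lasso}
\min_x\Big\{\frac12\|Ax-\upsilon\|_2^2+\rho\|x\|_1\Big\},\qquad \rho>0 .
\end{equation}
This is an instance of the problem
\begin{equation}\label{min}
\min_{x\in H}F(x),\qquad F=h+g,
\end{equation}
in a real Hilbert space $H$, where $h$ is convex with an $L$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. We write $F^*$ for the minimum value and $\Pi\neq\emptyset$ for the solution set.

The forward-backward algorithm (see Lions and Mercier \cite{lions}) iterates the mapping
\begin{equation}\label{fb}
T=\prox_{\lambda g}(I-\lambda\nabla h),\qquad 0<\lambda\le 1/L,
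\end{equation}
and gives $F(x_n)-F^*=O(1/n)$. Nesterov \cite{nest} and Beck and Teboulle \cite{beck} reached the optimal order $O(1/n^2)$ with
\[
z_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=Tz_n,
\]
where the damping $1-\theta_n$ is prescribed and close to $3/n$. In another direction, Halpern \cite{halpern} and Moudafi \cite{moudafi} obtained strong convergence from the viscosity iteration
\[
x_{n+1}=(1-\gamma_n)Tx_n+\gamma_nf(x_n),
\]
where $f$ is a contraction. Its limit is the \emph{viscosity solution} $x^*=P_\Pi f(x^*)$. It requires $\sum\gamma_n=\infty$, and Sabach and Shtern \cite{sabach} proved the rate $O(1/n)$ for it.

Many algorithms combine the two ideas; see for example \cite{kit,puang,svz}. The inertial parameter is then usually subject to an on-line rule of a kind that goes back to Alvarez and Attouch \cite{alv}:
\begin{equation}\label{safe}
\theta_n=\min\Big\{\theta,\frac{\eps_n}{\|x_n-x_{n-1}\|}\Big\}.
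\end{equation}
We call \eqref{safe} the \emph{safeguard}. In 2021, Alt{\i}parmak and Karahan \cite{ak} joined it to the $K$-iteration of Hussain et al. \cite{hussain} in the algorithm
\begin{equation}\label{akalg}
\left\{
\begin{array}{l}
z_n=x_n+\theta_n(x_n-x_{n-1})\\
y_n=(1-\beta_n)z_n+\beta_nT_nz_n\\
\omega_n=T_n((1-\alpha_n)T_nx_n+\alpha_nT_ny_n)\\
x_{n+1}=(1-\gamma_n)T_n\omega_n+\gamma_nf(\omega_n),
\end{array}\right.
\end{equation}
where the $T_n$ are nonexpansive and $\eps_n=o(\gamma_n)$. Their experiments indicate that the inertial term improves the restored images. In the analysis, however, this term is an error that must be kept small, and the experiments use the very loose bound $\eps_n=10^{20}/n^2$. Shehu et al. \cite[Remark 3.10]{svz} left the rate of their related algorithm for later study. This raises two questions. Which safeguards leave room for acceleration? Can a more elaborate iteration make better use of a given safeguard?

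Without a safeguard, Shehu \cite{shehu} and Li et al. \cite{li} recently proved strong convergence together with the rate $o(1/n^2)$. They use a Tikhonov term of order $1/n^2$, which corresponds to a constant $f$, and their proofs rest on a prescribed damping $\alpha/n$ with $\alpha>3$. Speed limits have also been added to damped inertial dynamics in relativistic optimization \cite{franca,rel}; the limit in \cite{rel} is of order $1/t$.

In this paper we answer both questions. We take $\theta=1$ in \eqref{safe}, so that the inertial step is reduced by the safeguard alone, and we use the summable weights $\gamma_n=(n+1)^{-2}$. We compare the resulting algorithm with all \emph{safeguarded methods} (Definition \ref{defsafe}). Such a method may form any convex combination of earlier points and then move by at most $\eps_n$ in any direction of their span. For $\eps_n=a_n/n$ with $\{a_n\}$ nonincreasing, there are three regimes.
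\begin{enumerate}
\item[(1)] If $\sum n\eps_n^2<\infty$, there is one smooth problem on which every safeguarded method has an error of order at least $1/(n\log^2n)$ at every step.
\item[(2)] If $\sum n\eps_n^2=\infty$ and $a_n\to0$, our algorithm converges strongly to $x^*$ for every problem and every contraction, and its error is $o(1/n^2)$ along a subsequence. Convergence to $x^*$ for all problems holds in this regime only.
\item[(3)] If $\inf a_n>0$, its error is $O(1/n^2)$. For $a_n=a$, $\lambda=1/L$, initial distance $R$ and large $n$, both its worst-case error and that of the best safeguarded method are
\begin{equation}\label{law}
\frac{LR^2}{n^2}\exp\Big(\big(1+o(1)\big)\frac{R^2}{2a^2}\Big)\qquad\text{as }R/a\to\infty .
\end{equation}
\end{enumerate}
The order $1/n^2$ is classical for methods without a safeguard. To our knowledge, it is new that the safeguard produces this order by itself, and so are the threshold $\sum n\eps_n^2=\infty$ and the law \eqref{law}.

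Section 2 collects definitions and lemmas. Section 3 contains the upper bound, the strong convergence criterion and the lower bounds. Section 4 applies them to convex minimization, the $K$-iteration, variational inequalities and image restoration.

\section{Preliminaries}

In what follows, $F:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, with a nonempty set $\Pi$ of minimizers. The mapping $f:H\to H$ is a $k$-contraction, $0\le k<1$, and $t^+=\max\{t,0\}$. The contraction $P_\Pi f$ has a unique fixed point $x^*$, which is characterized by
\begin{equation}\label{proj}
x^*\in\Pi,\qquad \langle f(x^*)-x^*,p-x^*\rangle\le0\quad\text{for all }p\in\Pi .
\end{equation}

\begin{definition}
A mapping $T:H\to H$ is a \emph{descent mapping} of $F$ with step $\lambda>0$ if
\begin{equation}\label{P}
2\lambda F(Tz)+\|Tz-x\|^2\le2\lambda F(x)+\|z-x\|^2\qquad\text{for all }x,z\in H .
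\end{equation}
\end{definition}

Taking $x=z$ shows that $F(Tz)\le F(z)$ and that $T$ fixes every point of $\Pi$.

\begin{lemma}\label{lemfb}\cite{beck}
The mapping \eqref{fb} is a descent mapping of $F=h+g$ with step $\lambda$.
\end{lemma}

Indeed, $Tz$ minimizes the $1/\lambda$-strongly convex function $h(z)+\langle\nabla h(z),\cdot-z\rangle+\frac1{2\lambda}\|\cdot-z\|^2+g$, which lies between $F$ and $F+\frac1{2\lambda}\|\cdot-z\|^2$.

\begin{lemma}\label{hilb}\cite{bau}
For $x,y\in H$ and $t\in\mathbb R$:
\begin{enumerate}
\item[(1)] $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$,
\item[(2)] $\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$.
\end{enumerate}
\end{lemma}

The next lemma describes one inertial step. Its first identity is the usual starting point for inertial methods \cite{alv}. The number $\Delta_n$ is the kinetic energy removed by the safeguard.

\begin{lemma}\label{clip}
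Let $v_n=x_n-x_{n-1}$, $\eps_n>0$, $\theta_n=\min\{1,\eps_n/\|v_n\|\}$ (with $\theta_n=1$ if $v_n=0$) and $z_n=x_n+\theta_nv_n$. Put
\begin{gather*}
D_n=\|x_n-x^*\|^2,\qquad Z_n=\|z_n-x^*\|^2,\qquad d_n=D_n-D_{n-1},\\
\Delta_n=(1-\theta_n^2)\|v_n\|^2,\qquad w_n=\theta_nd_n+\theta_n(1-\theta_n)\|v_n\|^2 .
\end{gather*}
Then:
\begin{enumerate}
\item[(1)] $Z_n=D_n+w_n+2\theta_n^2\|v_n\|^2$,
\item[(2)] $w_n\le\max\{d_n,\eps_n\|v_n\|\}$ and $w_n\le\theta_nd_n+\Delta_n$,
\item[(3)] $\|v_n\|^2\le\eps_n^2+\Delta_n$ and $2\eps_n^2\log(1/\theta_n)\le\Delta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is Lemma \ref{hilb}(2) with $t=1+\theta_n$. Part (2) and the first inequality of (3) follow from $\theta_n\|v_n\|\le\eps_n$ and $0<\theta_n\le1$. The last inequality is trivial if $\theta_n=1$. Otherwise $\|v_n\|=\eps_n/\theta_n$, and $\Delta_n=\eps_n^2(\theta_n^{-2}-1)\ge\eps_n^2\log\theta_n^{-2}$.
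\end{proof}

We now define the methods to which the lower bounds apply. The starting point is taken as the origin.

\begin{definition}\label{defsafe}
Let $\eps_n\ge0$. A sequence $\{(y_n,z_n)\}$ is \emph{$\{\eps_n\}$-safeguarded} for $T$ if $y_1=0$ and, for all $n\ge1$,
\[
y_{n+1}=Tz_n,\qquad z_n\in\operatorname{span}\{y_1,\dots,y_n\},\qquad
\operatorname{dist}\big(z_n,\operatorname{conv}\{y_1,\dots,y_n,z_1,\dots,z_{n-1}\}\big)\le\eps_n .
\]
A \emph{safeguarded method} is any rule that produces such a sequence for each problem.
\end{definition}

Here $n$ counts evaluations of $T$. The definition allows Mann, Ishikawa and Halpern steps with arbitrary weights in $[0,1]$, and any number of inertial terms of total length at most $\eps_n$. After renumbering the evaluations, it contains \eqref{akalg} with $T_n=T$, $x_0=x_1=0$ and $f(x)=kx$.

Our hard problems are smoothed maxima of affine functions, a device due to Nemirovski and Yudin \cite{ny} and Guzm\'an and Nemirovski \cite{guz}. Let $\mathcal I\subset\mathbb Z$. For $j\in\mathcal I$ let $b_j,\mu_j>0$, with $\{\mu_j\}$ bounded and $(b_j/\mu_j)\in l_2(\mathcal I)$. On $l_2(\mathcal I)$ define
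\begin{equation}\label{hard}
\Psi(x)=\sup_{j\in\mathcal I}\big(b_j-\mu_jx(j)\big)^+,\qquad F(x)=\min_u\Big\{\Psi(u)+\frac12\|u-x\|^2\Big\}.
\end{equation}
By the standard properties of the Moreau envelope \cite{bau}, $F$ is convex, $\nabla F$ is $1$-Lipschitz, $T=I-\nabla F=\prox_\Psi$ and $F(x)\ge\Psi(Tx)$. The minimum $F^*=0$ is attained at the point $(b_j/\mu_j)$.

\begin{lemma}\label{hidden}
Consider an $\{\eps_n\}$-safeguarded sequence for this $T$. For $b>0$ put $\tau(b)=\inf\{n:\Psi(y_n)<b\}$. For a linear functional $U$ and $n\ge2$ put $M(U,n)=\max\{U(y_i),U(z_i):i<n\}\ge0$.
\begin{enumerate}
\item[(1)] $\tau(b_j)\ge2$, and $y_n(j)=z_n(j)=0$ for $n<\tau(b_j)$.
\item[(2)] If $\|U\|\le1$ and $U$ involves only coordinates with $\mu_j\le\mu$, then
\[
U(y_n)\le M(U,n)+\mu,\qquad M(U,n+1)\le M(U,n)+\mu+\eps_n .
\]
\item[(3)] If $\tau(b)>n+1$ for every $\{\eps_n\}$-safeguarded sequence, then $F(y_n)\ge b$ and $F(z_n)\ge b$ for every such sequence.
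\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\Psi(y_1)=\Psi(0)\ge b_j$. Suppose that $z(j)=0$ and $\Psi(Tz)\ge b_j$. Replacing the $j$-th coordinate of $Tz$ by zero increases neither $\Psi$ nor the distance to $z$. By uniqueness of the proximal point, $(Tz)(j)=0$. The assertion follows by induction from the span condition.

(2) Freeze the coordinates of $Tz$ with $\mu_j>\mu$. As a function of the other coordinates, $\Psi$ is $\mu$-Lipschitz, so its proximal mapping moves each point by at most $\mu$. Hence $U(Tz)\le U(z)+\mu$, which gives the first inequality. The second follows from the first and the distance condition.

(3) We have $F(z_n)\ge\Psi(y_{n+1})\ge b$. For $F(y_n)$, apply this to the safeguarded sequence that is continued by $z_i=y_i$ for $i\ge n$.
\end{proof}

\section{Main Results}

We begin with the algorithm, its rate and its strong convergence. Then we show that the conditions and the rate are sharp.

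\begin{theorem}\label{main}
Let $T$ be a descent mapping of $F$ with step $\lambda$, let $f$ be a $k$-contraction and let $\{a_n\}$ be positive and nonincreasing. Let $x_0,x_1\in H$ and
\begin{equation}\label{alg}
\left\{
\begin{array}{l}
z_n=x_n+\theta_n(x_n-x_{n-1})\\
y_{n+1}=Tz_n\\
x_{n+1}=(1-\gamma_n)y_{n+1}+\gamma_nf(z_n),
\end{array}\right.
\end{equation}
where $\gamma_n=(n+1)^{-2}$, $\eps_n=a_n/n$ and
\[
\theta_n=\begin{cases}\min\{1,\eps_n/\|x_n-x_{n-1}\|\}&\text{if }x_n\ne x_{n-1},\\ 1&\text{otherwise.}\end{cases}
\]
Let $x^*=P_\Pi f(x^*)$. Then the following hold.
\begin{enumerate}
\item[(1)] For every $\delta>0$ there is $C>1$, depending only on $\delta$ and $k$, such that
\begin{equation}\label{rate}
F(y_n)-F^*\le\frac{R^2}{\lambda n^2}\exp\Big(\frac{(1+\delta)R^2}{2a_n^2}\Big)\qquad\text{for all }n\ge2
\end{equation}
whenever $R\ge\max\{\|x_1-x^*\|,\ \|f(x^*)-x^*\|/(1-k),\ Ca_1\}$.
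\item[(2)] If $a_n\to0$ and $\sum a_n^2/n=\infty$, then $\{x_n\}$ converges strongly to $x^*$. Moreover,
\[
\liminf_{n\to\infty}n^2\big(F(y_n)-F^*\big)=0\qquad\text{and}\qquad F(y_n)-F^*\le n^{-2}\exp\big(o(a_n^{-2})\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $x_n$, $a_n$, $F$, $T$, $f$ by $x_n/R$, $a_n/R$, $F(R\,\cdot)/R^2$, $T(R\,\cdot)/R$, $f(R\,\cdot)/R$, we may suppose that $R=1$. Thus, with $\kappa=1-k$,
\[
\|x_1-x^*\|\le1,\qquad\|f(x^*)-x^*\|\le\kappa,\qquad a_1\le1/C\le1 .
\]
We use the notation of Lemma \ref{clip} and put, for $n\ge2$,
\[
\Phi_n=2\lambda(F(y_n)-F^*),\qquad E_n=\Phi_n+\theta_n^2\|v_n\|^2,\qquad e_n=x_n-y_n .
\]

First, we estimate the distance to $x^*$. By \eqref{P}, $\|y_{n+1}-x^*\|^2\le Z_n-\Phi_{n+1}$. Also $\|f(z_n)-x^*\|^2\le(k\sqrt{Z_n}+\kappa)^2\le kZ_n+\kappa$. By convexity of the squared norm, the inequality
\begin{equation}\label{B}
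D_{n+1}\le Z_n-(1-\gamma_n)\Phi_{n+1}-\kappa\gamma_n(Z_n-r)
\end{equation}
holds with $r=1$. If we first split off the term $\gamma_n(f(x^*)-x^*)$ by Lemma \ref{hilb}(1), the same computation gives \eqref{B} for every
\begin{equation}\label{rn}
r\ge r_n:=\frac2\kappa\langle f(x^*)-x^*,x_{n+1}-x^*\rangle .
\end{equation}

Secondly, we construct a Lyapunov function. The idea is that the iterates can approach $x^*$ slowly only if the safeguard is removing energy quickly. We therefore add the squared distance to a multiple of the logarithm of a corrected energy. Fix $\eta\in(0,1/10]$ and put
\[
\pi_n=\frac{a_n^2}{n},\qquad \xi_n=\frac{\kappa\eta^2}{2n^2},\qquad B=\frac8{\kappa\eta^2},\qquad
\chi(q)=\begin{cases}2,&q<1/2,\\ 1/q,&1/2\le q<4,\\ 0,&q\ge4,\end{cases}
\]
\[
\psi_n(p)=\frac{2(1-2\eta)}{n}\int_p^\infty\chi(t/\pi_n)\,dt\qquad(p\in\mathbb R).
\]
The function $\psi_n$ is nonnegative, nonincreasing and $4/n$-Lipschitz. Since $\pi_{n+1}\le\pi_n$, we have $\psi_{n+1}\le\psi_n$. Moreover,
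\begin{equation}\label{psi}
\psi_n(\theta_np)\le\psi_n(p)+2(1-2\eta)\eps_n^2\log(1/\theta_n)\le\psi_n(p)+(1-2\eta)\Delta_n .
\end{equation}
The first inequality follows from monotonicity if $p\le0$. If $p>0$, it follows from $\chi(q)\le1/q$ and $\pi_n/n=\eps_n^2$. The second is Lemma \ref{clip}(3). Now define
\begin{gather*}
u_n=\psi_n(-w_n),\qquad X_n=E_n+u_n+\xi_n,\qquad \ell_n=\log(X_n/\xi_n)\ge0,\\
V_n=D_n+\frac{2(w_n^+)^2}{\xi_n}+Ba_n^2E_n,\qquad \Gamma_n=V_n+2(1-4\eta)a_n^2\ell_n .
\end{gather*}
All the terms are nonnegative, so
\begin{equation}\label{read}
D_n\le\Gamma_n,\qquad \Phi_n\le\frac1{n^2}\exp\Big(\frac{\Gamma_n}{2(1-4\eta)a_n^2}\Big).
\end{equation}

\noindent\textbf{Claim.} \emph{There are $\sigma\in(0,1/2]$ and $c>0$, depending only on $\eta$ and $k$, with the following property. If $a_n+1/n\le\sigma$, if $D_{n-1},D_n\le2$, and if \eqref{B} holds with some $r\in[0,1]$, then either}
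\begin{equation}\label{altA}
\Gamma_{n+1}\le r+2\eta^2\quad\text{\emph{and}}\quad \Phi_{n+1}\le2(r+\eta^2)\gamma_n/\eta,
\end{equation}
\emph{or}
\begin{equation}\label{altB}
\Gamma_{n+1}\le\Gamma_n-c\,a_n^2/n .
\end{equation}

In the proof of the claim, the constants in $O(\cdot)$ depend only on $\eta$ and $k$. The symbol $o(1)$ denotes a quantity that tends to zero with $a_n+1/n$, uniformly in all data other than $\eta$ and $k$. For instance, $\eps_n=o(1/n)$. We take $\sigma$ small enough for the finitely many absorptions below.

The points $z_{n-1}$, $z_n$, $y_n$, $y_{n+1}$, $f(z_{n-1})$, $f(z_n)$ and $x_{n+1}$ lie within distance $O(1)$ of $x^*$. Hence $\|e_n\|+\|e_{n+1}\|=O(n^{-2})$ and $E_{n+1}\le Z_n+\eps_n^2=O(1)$. We also have $w_{n+1}\le Z_{n+1}-D_{n+1}=O(\eps_n)$ and $d_{n+1}\le Z_n-D_n+\gamma_n$. Therefore
\begin{equation}\label{small}
w_{n+1}^+=o(1/n),\qquad d_{n+1}^+=o(1/n),\qquad u_{n+1}\le\frac4n(w_{n+1}^++4\pi_n)=o(n^{-2}).
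\end{equation}
Inequality \eqref{P} with $z=z_n$ and $x=y_n$ reads
\[
\Phi_{n+1}+\|v_{n+1}+e_n-e_{n+1}\|^2\le\Phi_n+\|\theta_nv_n+e_n\|^2 .
\]
We expand the squares and use $\|v_{n+1}\|\le\eps_n+\sqrt{\Delta_{n+1}}$. This gives
\[
E_{n+1}+\Delta_{n+1}\le E_n+O(n^{-2})\big(\sqrt{\Delta_{n+1}}+\eps_n+n^{-2}\big).
\]
By Young's inequality,
\begin{equation}\label{E}
E_{n+1}+(1-\eta)\Delta_{n+1}\le E_n+o(n^{-3}).
\end{equation}
Put $d=d_{n+1}$ and $G=w_n-d$. By Lemma \ref{clip}(1), $G\ge Z_n-D_{n+1}-2\eps_n^2$. From \eqref{B} and its consequence $Z_n\ge D_{n+1}-\gamma_n$ we get
\begin{equation}\label{G}
G\ge(1-\gamma_n)\Phi_{n+1}+\kappa\gamma_n(D_{n+1}-r)-o(\gamma_n).
\end{equation}
We distinguish two cases.

In the first case, suppose that $G<(1-\eta)X_{n+1}$. By \eqref{small}, $X_{n+1}=\Phi_{n+1}+\frac12\kappa\eta^2\gamma_n+o(\gamma_n)$. So \eqref{G} yields
\[
\frac\eta2\Phi_{n+1}+\kappa\gamma_nD_{n+1}\le\kappa\gamma_n(r+\eta^2).
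\]
This gives the bound for $\Phi_{n+1}$ in \eqref{altA}, as well as $D_{n+1}\le r+\eta^2$ and $\ell_{n+1}=O(1)$. By \eqref{small}, $\Gamma_{n+1}=D_{n+1}+o(1)$. Hence \eqref{altA} holds.

In the second case, suppose that $G\ge(1-\eta)X_{n+1}$. In particular $G\ge\xi_n/2$. Put $q=-d/\pi_n$. Since $2\eps_{n+1}^2/\xi_{n+1}=Ba_{n+1}^2/2$, parts (2) and (3) of Lemma \ref{clip} give
\[
\frac{2(w_{n+1}^+)^2}{\xi_{n+1}}\le\frac{2(d^+)^2}{\xi_{n+1}}+\frac B2a_n^2(\eps_n^2+\Delta_{n+1}).
\]
Adding $Ba_n^2$ times \eqref{E}, we obtain
\[
V_{n+1}-V_n\le d+\frac{2(d^+)^2}{\xi_{n+1}}-\frac{2(w_n^+)^2}{\xi_n}+o(\pi_n).
\]
If $d>0$, then $w_n=d+G\ge d+\xi_n/2$, so $2w_n^2/\xi_n\ge2d^2/\xi_n+2d$. Also $2d^2(\xi_{n+1}^{-1}-\xi_n^{-1})=O(n)d^2\le d$ by \eqref{small}. Thus, for either sign of $d$,
\begin{equation}\label{V}
V_{n+1}-V_n\le\min\{d,0\}+o(\pi_n)=\pi_n\big(-q^++o(1)\big).
\end{equation}

We turn to $\ell_n$. By Lemma \ref{clip}(2), the Lipschitz bound for $\psi_{n+1}$, \eqref{psi} and $4/n\le\eta$,
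\[
u_{n+1}\le\psi_{n+1}(-\theta_{n+1}d-\Delta_{n+1})\le\psi_n(-d)+(1-\eta)\Delta_{n+1}.
\]
Since $\chi$ is nonincreasing and $G\ge0$,
\[
u_n=\psi_n(-d-G)\ge\psi_n(-d)+\frac{2(1-2\eta)}n\chi(q)\,G .
\]
When we combine these two inequalities with \eqref{E}, the terms containing $\Delta_{n+1}$ cancel. Using $G\ge(1-\eta)X_{n+1}$ and $X_n\ge\xi_n$, we get
\[
\Big(1+\frac{2(1-3\eta)}n\chi(q)\Big)X_{n+1}\le X_n+o(n^{-3})\le\big(1+o(1/n)\big)X_n .
\]
As $\log(\xi_n/\xi_{n+1})\le2/n$, it follows that
\begin{equation}\label{ell}
\ell_{n+1}-\ell_n\le\frac1n\big(2-2(1-3\eta)\chi(q)+o(1)\big).
\end{equation}
By \eqref{V}, \eqref{ell} and $a_{n+1}^2\ell_{n+1}\le a_n^2\ell_{n+1}$,
\[
\Gamma_{n+1}-\Gamma_n\le-\pi_n\big(\Xi(q)-o(1)\big),\qquad
\Xi(q)=q^++4(1-4\eta)\big((1-3\eta)\chi(q)-1\big).
\]
For $q<1/2$ we have $\Xi(q)\ge4(1-4\eta)(1-6\eta)$. For $q\ge4$ we have $\Xi(q)\ge16\eta$. For the remaining $q$, the arithmetic-geometric mean inequality gives
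\[
\Xi(q)\ge4\sqrt{(1-4\eta)(1-3\eta)}-4(1-4\eta)>0 .
\]
So $\inf\Xi>0$, and \eqref{altB} holds with $c=\frac12\inf\Xi$. The claim is proved.

Next, we prove (1). Choose $\eta$ with $(1+\eta)/(1-4\eta)\le1+\delta$ and put $N=\lceil2/\sigma\rceil$. By \eqref{B} with $r=1$, we have $D_{n+1}\le\max\{Z_n,1\}$. Since $\sqrt{Z_n}\le\sqrt{D_n}+a_1$, both $D_n$ and $Z_n$ are at most $(1+Na_1)^2$ for $1\le n\le N$. Also $\Phi_N\le Z_{N-1}$ and $w_N\le Z_N-D_N=O(a_1)$. Hence $\Gamma_N\le1+O(a_1)$, with a constant depending only on $\eta$ and $k$. We can therefore choose $C$ so large that $a_1\le1/C$ implies
\[
a_1\le\sigma/2,\qquad \Gamma_N\le1+\eta,\qquad \max_{1\le n\le N}\{D_n,Z_n\}\le2\le N^{-2}e^{1/(2a_1^2)} .
\]
The last condition and $\Phi_n\le Z_{n-1}$ give \eqref{rate} for $2\le n\le N$. The claim with $r=1$ shows by induction that $D_n\le\Gamma_n\le1+\eta$ for all $n\ge N$. Now \eqref{rate} follows from \eqref{read}.

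Finally, we prove (2). We keep a normalization from (1), so that $D_n\le2$ for all $n\ge1$, and we let $\eta\in(0,1/10]$ be arbitrary. Since $a_n\to0$, the claim and \eqref{E} apply for all large $n$. By \eqref{E}, $\{E_n\}$ converges, and $\{\Phi_n\}$ has the same limit. This limit is zero, since otherwise \eqref{B} and $Z_n-D_n\to0$ would give $D_n\to-\infty$.

As $e_n\to0$ and $F$ is weakly lower semicontinuous, every weak cluster point of $\{x_n\}$ lies in $\Pi$. By \eqref{proj} and \eqref{rn}, $\limsup r_n\le0$. So the claim applies with $r=\eta^2$ for all large $n$. Since $\Gamma_n\ge0$ and $\sum a_n^2/n=\infty$, the alternative \eqref{altA} occurs infinitely often. Once it has occurred, both alternatives preserve the bound $\Gamma_n\le3\eta^2$. Therefore
\[
\limsup_{n\to\infty}D_n\le3\eta^2,\qquad\liminf_{n\to\infty}n^2\Phi_n\le4\eta,
\]
and \eqref{read} gives $n^2\Phi_n\le\exp(3\eta^2/a_n^2)$ for all large $n$. Letting $\eta\to0$ finishes the proof.
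\end{proof}

For example, $a_n=1/\sqrt{\log(n+1)}$ gives strong convergence with the rate $n^{-2+o(1)}$. More generally, let $\{t_n\}$ be any sequence in $(1,\infty)$ that increases to infinity. Then $a_n^{-2}=\log\min\{t_n,n+1\}$ gives strong convergence with the rate $o(t_n/n^2)$.

The two conditions in part (2) are also necessary.

\begin{theorem}\label{iff}
Let $\{a_n\}$ be positive and nonincreasing. Algorithm \eqref{alg} with the mapping \eqref{fb} converges strongly to $x^*$ for every problem \eqref{min}, every contraction and all starting points if and only if
\[
\lim_{n\to\infty}n\eps_n=0\qquad\text{and}\qquad\sum_{n=1}^\infty n\eps_n^2=\infty .
\]
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{main} and Lemma \ref{lemfb}. In both examples below $h=0$, $\lambda=1$ and $f=0$, so $x^*=0$.

First, suppose that $a_n\to a>0$. Take $H=\mathbb R^2$, $F=0$ and linearly independent $x_0,x_1$, and assume that $x_n\to0$. Then $v_{n+1}=\theta_nv_n-\gamma_nz_n=\theta_nv_n+o(n^{-2})$. Let $P$ be the projection onto the unit ball and $p_n=\theta_nv_n/\eps_n=P(v_n/\eps_n)$. Since $P$ is nonexpansive,
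\[
p_{n+1}=P\Big(\frac{\eps_n}{\eps_{n+1}}p_n\Big)+o(1/n)=s_np_n+o(1/n)\quad\text{for some }s_n\ge1 .
\]
If $\|p_N\|=1$ for a large $N$, then $\langle p_n,p_N\rangle\ge1/2$ for $N\le n\le2N$. Hence $\langle x_{2N}-x_N,p_N\rangle\ge\frac12\sum_{n=N+1}^{2N}\eps_n\ge a/4$, which is impossible for large $N$. So $\theta_n=1$ for all large $n$. But
\[
\det(x_n,x_{n+1})=(1-\gamma_n)\theta_n\det(x_{n-1},x_n),
\]
so these determinants have a nonzero limit. This contradicts $x_n\to0$.

Secondly, suppose that $\sum a_n^2/n<\infty$, that is, $\sum_ja_{2^j}^2<\infty$. On $l_2(\{-1,0,1,\dots\})$ take $F(x)=\sum_j\mu_j|x(j)|$ and $x_0=x_1=(c_j)$, where
\[
\mu_{-1}=0,\quad c_{-1}=1,\qquad \mu_j=10\eps_{2^j},\quad c_j=2^{j+5}\mu_j=320a_{2^j}\quad(j\ge0).
\]
Let $\mathcal J_n=\{j:n\mu_j\le c_j/16\}$. This set consists of $-1$ and the $j\ge0$ with $n\le2^{j+1}$. We show by induction that $c_j/8\le z_n(j)\le c_j$ for $j\in\mathcal J_n$, and that $\theta_n\le1/10$ if $n\ge2$.

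This is clear for $n=1$. Assume it up to $n$ and let $j\in\mathcal J_{n+1}$. For $i\le n$ we have $z_i(j)\ge\mu_j$, and so
\[
v_{i+1}(j)=\theta_iv_i(j)-\mu_j-\gamma_i(z_i(j)-\mu_j),\qquad v_1=0 .
\]
Hence $v_{i+1}(j)\le-\mu_j$. Taking $2^j\le n+1<2^{j+1}$ gives $\|v_{n+1}\|\ge10\eps_{n+1}$, so $\theta_{n+1}\le1/10$. For any $j\in\mathcal J_{n+1}$, the sum $S=\sum_{i\le n+1}|v_i(j)|$ satisfies $S\le S/10+c_j/16+0.65c_j$, because $\sum\gamma_i<0.65$. Thus $0\le c_j-z_{n+1}(j)\le1.1S<7c_j/8$, which completes the induction.

In particular $x_n(-1)\ge z_n(-1)\ge1/8$ for all $n$. So $\{x_n\}$ does not converge to $0$, even weakly.
\end{proof}

We now show that no safeguarded method improves the exponent in \eqref{rate}. The construction first hides the relevant coordinates for a while, as in the classical lower bound \cite{ny,guz}. It then forces the method along a long spiral. Gradient trajectories of comparable length appear in Gupta et al. \cite{gupta}; here every safeguarded sequence has to travel that far.

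\begin{theorem}\label{lower}
Let $0<a<R$, and let $\eps_i\le a/i$ for all large $i$. For every sufficiently large $n$ there is a convex function $F$ on a Euclidean space, with a $1$-Lipschitz gradient and a minimizer of norm at most $R$, such that every $\{\eps_i\}$-safeguarded sequence for $T=I-\nabla F$ satisfies
\[
\min\{F(y_n),F(z_n)\}-F^*\ge\frac{a^2}{n^2}\exp\Big(\frac{R^2}{2a^2}-8\Big).
\]
\end{theorem}

\begin{proof}
Put $t=(R^2-a^2)/(2a^2)$. For an integer $J\ge1$ let $q=e^{-t/J}$, $c=a\sqrt{2t/J}$ and
\[
\Lambda=c\sqrt{1-q^2}\Big(\frac J{1+q}-\frac q{1-q}\Big).
\]
As $J\to\infty$ we have $\Lambda\to a(t-2)$. Fix $J$ with $\Lambda>a(t-5/2)$. Given $n$, put $m=\lceil ne^{3-t}\rceil$ and $b=a^2/(4m^2)$. We use \eqref{hard} with $\mathcal I=\{-m,\dots,J-1\}$ and
\[
b_j=b\Big(1-\frac jm\Big),\quad\mu_j=\sqrt{b/m}\quad(j<0),\qquad\quad b_j=bq^j,\quad\mu_j=b_j/c\quad(j\ge0).
\]
The minimizer $(b_j/\mu_j)$ has squared norm at most $4bm^2+Jc^2=R^2$. Put also $b_J=bq^J$ and $\tau_j=\tau(b_j)$. The times $\tau_j$ are nondecreasing in $j$. Suppose that $\tau_J\le n+1$ for some safeguarded sequence.

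First, let $j<0$. By Lemma \ref{hidden}(1) and (2), $y_{\tau_j}(j)\le\mu_j$, so $\Psi(y_{\tau_j})\ge b_j-\mu_j^2=b_{j+1}$. Hence $\tau_{j+1}>\tau_j$. It follows that $\tau_0\ge m+1$, and in particular $m\le n$.

Secondly, for $0\le j<J$ define
\[
U_j(x)=\sqrt{1-q^2}\sum_{i=0}^jq^{j-i}x(i),\qquad M_j=M(U_j,\tau_{j+1}),
\]
and let $U_{-1}=0$ and $M_{-1}=0$. Then $\|U_j\|\le1$, and Lemma \ref{hidden}(2) applies with $\mu=b/c$. By Lemma \ref{hidden}(1), $U_j=qU_{j-1}$ at all points with index less than $\tau_j$. Thus $M(U_j,\tau_j)=qM_{j-1}$, and
\[
M_j\le qM_{j-1}+\sum_{\tau_j\le i<\tau_{j+1}}(\mu+\eps_i).
\]
For large $n$ we have $\eps_i\le a/i$ for all $i>m$. Summing over $j$ gives
\begin{equation}\label{up}
(1-q)\sum_{j=0}^{J-1}M_j\le n\mu+\sum_{i=m+1}^n\frac ai\le n\mu+a(t-3).
\end{equation}
On the other hand, $\Psi(y_{\tau_{j+1}})<b_{j+1}$ implies $y_{\tau_{j+1}}(i)>c(1-q^{j+1-i})$ for $0\le i\le j$. Therefore
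\[
M_j+\mu\ge U_j(y_{\tau_{j+1}})\ge c\sqrt{1-q^2}\sum_{l=0}^jq^l(1-q^{l+1})\ge c\sqrt{1-q^2}\Big(\frac1{1-q^2}-\frac{q^{j+1}}{1-q}\Big).
\]
So the left side of \eqref{up} is at least $\Lambda-J\mu$, and we obtain $a/2<(n+J)\mu$. This is false for large $n$, because $\mu=O(n^{-2})$.

Hence, for large $n$, every safeguarded sequence has $\tau_J>n+1$. By Lemma \ref{hidden}(3), both $F(y_n)$ and $F(z_n)$ are at least
\[
b_J=\frac{a^2e^{-t}}{4m^2}=\big(1+o(1)\big)\frac{a^2}{4n^2}\exp\Big(\frac{R^2}{2a^2}-\frac{13}2\Big).
\]
Since $F^*=0$ and $4e^{13/2}<e^8$, the theorem follows.
\end{proof}

If $n\eps_n\to0$, then $a$ may be taken arbitrarily small in Theorem \ref{lower}. So in that case no safeguarded method has worst-case error $O(1/n^2)$. Below the threshold of Theorem \ref{iff}, one fixed problem rules out acceleration for all methods at all times.

\begin{theorem}\label{none}
Let $\eps_n\ge0$, and suppose that $\sum n\eps_n^2<\infty$ or $\sum\eps_n<\infty$. There is a convex function $F$ on $l_2$, with a $1$-Lipschitz gradient and $\Pi\ne\emptyset$, such that every $\{\eps_n\}$-safeguarded sequence for $T=I-\nabla F$ satisfies
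\[
\min\{F(y_n),F(z_n)\}-F^*\ge\frac4{(n+1)(2+\log_2(n+1))^2}\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
For $j\ge0$ put $S_j=\sum_{2^j\le n<2^{j+1}}\eps_n$. Either hypothesis gives $\sum S_j^2<\infty$; for the first one, use the Cauchy--Schwarz inequality. Define $s_j>0$ by
\[
s_j^2=(j+1)^{-2}+\sum_{i\ge j}(2/3)^{i-j}S_i^2 .
\]
Then $s_j\ge S_j$, $s_{j+1}^2\le\frac32s_j^2$ and $\sum s_j^2<\infty$. We use \eqref{hard} with $\mu_j=2^{-j}s_j$ and $b_j=2^{3-j}s_j^2$. Thus $b_j/\mu_j=8s_j$ and $b_{j+1}\le\frac34b_j$.

Let $\tau_j=\tau(b_j)$. We show that $\tau_j\ge2^j$, which is clear for $j=0$. If $2^j\le\tau_j\le\tau_{j+1}<2^{j+1}$, then Lemma \ref{hidden} with $U(x)=x(j)$ gives
\[
2s_j\le\frac{b_j-b_{j+1}}{\mu_j}<y_{\tau_{j+1}}(j)\le(\tau_{j+1}-\tau_j+1)\mu_j+S_j\le2s_j,
\]
a contradiction. Now choose $j$ with $2^{j-1}\le n+1<2^j$. By Lemma \ref{hidden}(3), both values are at least $b_j\ge2^{3-j}(j+1)^{-2}$, which gives the stated bound.
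\end{proof}

The theorem covers every summable safeguard. In particular, it applies to \eqref{akalg} with $\eps_n=10^{20}/n^2$, $T_n=T$, $x_0=x_1=0$ and $f(x)=kx$, for all choices of $\theta$, $\alpha_n$, $\beta_n$ and $\gamma_n$.

\section{Applications}

This section specializes the main results to convex minimization, the $K$-iteration, variational inequalities and image restoration.

\subsection{Application to convex minimization problems}

For a safeguarded method, let $\mathcal E_n$ be the supremum of $F(y_n)-F^*$ over all problems \eqref{min} that have a minimizer of norm at most $R$. Here $T$ is the mapping \eqref{fb} with $\lambda=1/L$. The following theorem is the precise form of \eqref{law}.

\begin{theorem}\label{minimax}
Let $\eps_n=a/n$ and $\delta>0$. Let $R\ge Ca$, where $C$ is the constant of Theorem \ref{main} for $k=0$. Every safeguarded method satisfies
\[
\mathcal E_n\ge\frac{La^2}{n^2}\exp\Big(\frac{R^2}{2a^2}-8\Big)\qquad\text{for all large }n .
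\]
Algorithm \eqref{alg} with $x_0=x_1=0$ and $f=0$ is a safeguarded method, and it satisfies
\[
\mathcal E_n\le\frac{LR^2}{n^2}\exp\Big(\frac{(1+\delta)R^2}{2a^2}\Big)\qquad\text{for all }n\ge2 .
\]
\end{theorem}

\begin{proof}
For the lower bound, multiply the function of Theorem \ref{lower} by $L$; this does not change $T$. In \eqref{alg}, put $y_1=0$. Then $x_n=(1-\gamma_{n-1})y_n\in\operatorname{conv}\{y_1,y_n\}$ for $n\ge2$, the point $z_n$ lies in the span of $y_{n-1}$ and $y_n$, and $\|z_n-x_n\|\le\eps_n$. So the sequence is safeguarded. Since $x^*=P_\Pi0$ has norm at most $R$, the upper bound is \eqref{rate}.
\end{proof}

When the sublevel sets are bounded, the viscosity term can be removed and the safeguard alone gives the accelerated rate.

\begin{theorem}\label{pure}
Let the function $F$ in \eqref{min} have bounded sublevel sets, let $T$ be given by \eqref{fb} and let $a>0$. Let
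\[
x_{n+1}=T\big(x_n+\theta_n(x_n-x_{n-1})\big),
\]
with $\theta_n$ as in Theorem \ref{main} and $\eps_n=a/n$. Then $F(x_n)-F^*=O(1/n^2)$.
\end{theorem}

\begin{proof}
Fix $x^*\in\Pi$ and use the notation of the proof of Theorem \ref{main}, with $y_n=x_n$ and $e_n=0$. By \eqref{P}, $E_{n+1}\le E_n$, so $\{x_n\}$ and $\{z_n\}$ are bounded. Choose $R\ge Ca$ that bounds their distances to $x^*$, and rescale to $R=1$. Then $Z_n\le1$ and $D_{n+1}\le Z_n-\Phi_{n+1}$, so \eqref{B} holds with $r=\kappa=1$. The proof of Theorem \ref{main}(1) uses the viscosity step only through \eqref{B} and the bound for $e_n$. Hence it applies here.
\end{proof}

\subsection{Application to the $K$-iteration}

Algorithm \eqref{akalg} is accelerated by the parameters of Theorem \ref{main}, once $Tx_n$ is replaced by the already computed point $Tz_n$.

\begin{theorem}
Let $T$ be given by \eqref{fb}, let $\alpha,\beta\in[0,1]$, and let $f$, $\theta_n$, $\gamma_n$ be as in Theorem \ref{main}. Let
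\[
\left\{
\begin{array}{l}
z_n=x_n+\theta_n(x_n-x_{n-1})\\
\omega_n=T\big((1-\alpha)Tz_n+\alpha T((1-\beta)z_n+\beta Tz_n)\big)\\
x_{n+1}=(1-\gamma_n)T\omega_n+\gamma_nf(\omega_n).
\end{array}\right.
\]
Then the conclusions of Theorem \ref{main} hold with $y_{n+1}=T\omega_n$ and with $(3+\alpha\beta)\lambda$ in place of $\lambda$.
\end{theorem}

\begin{proof}
For $z\in H$ put $p=Tz$, $y=(1-\beta)z+\beta p$, $p'=Ty$, $s=(1-\alpha)p+\alpha p'$ and $Wz=Ts$. Since $T$ is nonexpansive \cite{bau}, so is $W$, and $W$ fixes the points of $\Pi$. Hence $fW$ is a $k$-contraction with the same viscosity solution $x^*$, and $fW(x^*)=f(x^*)$. It remains to show that $TW$ is a descent mapping with step $(3+\alpha\beta)\lambda$.

Fix $x$ with $F(x)<\infty$ and put $\phi=2\lambda(F-F(x))$. By \eqref{P} and Lemma \ref{hilb}(2),
\[
\|s-x\|^2\le\|z-x\|^2-\big[(1-\alpha)\phi(p)+\alpha\phi(p')\big]-\alpha\beta\big[\phi(p)+(1-\beta)\|z-p\|^2\big].
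\]
The first bracket is at least $\phi(s)$ by convexity. By \eqref{P}, $\phi(p')\le\phi(p)+(1-\beta)^2\|z-p\|^2$, so the second bracket is at least the first. Two more applications of \eqref{P}, together with $\phi(TWz)\le\phi(Wz)\le\phi(s)$, give
\[
\|TWz-x\|^2\le\|z-x\|^2-(3+\alpha\beta)\phi(TWz).\qedhere
\]
\end{proof}

\subsection{Application to variational inequality problems}

Let $Q:H\to H$ be $\nu$-strongly monotone and $K$-Lipschitz. It need not be a gradient. We look for $x^*\in\Pi$ such that
\begin{equation}\label{vi}
\langle Qx^*,p-x^*\rangle\ge0\qquad\text{for all }p\in\Pi .
\end{equation}
The mapping $f=I-(\nu/K^2)Q$ is a contraction with constant $\sqrt{1-\nu^2/K^2}$, and for this $f$ condition \eqref{proj} is \eqref{vi}. Theorem \ref{main}(2) therefore gives the following result.

\begin{theorem}
Let $T$ be given by \eqref{fb}, let $f=I-(\nu/K^2)Q$, and let $\{t_n\}\subset(1,\infty)$ increase to infinity. With $a_n^{-2}=\log\min\{t_n,n+1\}$, Algorithm \eqref{alg} converges strongly to the solution of \eqref{vi}, and $F(y_n)-F^*=o(t_n/n^2)$.
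\end{theorem}

\subsection{Application to image restoration problems}

For problem \eqref{lasso} we take $h(x)=\frac12\|Ax-\upsilon\|_2^2$, $g(x)=\rho\|x\|_1$ and $\lambda=1/\|A\|^2$. Then $T$ is a gradient step followed by soft thresholding. The objective has bounded sublevel sets, so Theorem \ref{pure} gives the rate $O(1/n^2)$ for every $a>0$.

By Theorem \ref{minimax}, $a$ should not be much smaller than the initial distance to the solutions. For images, a bound on this distance is known in advance. Suppose that there are $d$ pixels with values in $[0,1]$, and add the indicator function of $[0,1]^d$ to $g$. Every minimizer then has norm at most $\sqrt d$. We take $x_0=x_1=0$, $f=0$ and $a_n=\sqrt d$ in \eqref{alg}. This means that the inertial step is used in full unless its root mean square size per pixel exceeds $1/n$. Theorem \ref{main}(1) with $\delta=1$ and $R=C\sqrt d$ gives
\[
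F(y_n)-F^*\le C_0\frac{\|A\|^2d}{n^2}\qquad\text{for all }n\ge2,
\]
where $C_0$ is an absolute constant. In particular, $C_0$ does not depend on the blur, the noise or the regularization parameter.

\end{document}
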